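\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AVar}{AVar}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}

\title{A Short Proof and a Correction of the Score Decomposition for the Dynamic Panel Data Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BM17} split the score of the invariant likelihood for a dynamic panel into Lancaster's score and a remainder, and state a joint normal limit for the two parts. We derive the joint limit from one rotation of the sample and the central limit theorem for a scalar i.i.d.\ sequence.

The covariance matrix in the original statement is incorrect: the two parts are in general correlated. We give the correct matrix under the same assumptions and recover an orthogonal decomposition. The efficiency comparisons follow, together with their exact cases of equality.
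\end{abstract}

\section{Introduction}

\citet{BM17} compare two estimators for the Gaussian dynamic panel with fixed effects: that of \citet{Lancaster02} and the maximum invariant likelihood estimator (MILE) of \citet{Moreira09}. Their main result, Theorem 5, writes the concentrated score of MILE as a multiple of Lancaster's score plus a remainder, and gives a joint normal limit for the two parts.\footnote{Their other two theorems restate results of \citet{Moreira09} and \citet{Lancaster02}. We refer throughout to the arXiv version, which does not include a proof of Theorem 5. We have not seen the 2021 journal version, so our comparisons and corrections do not extend to it.} The remainder carries the information that Lancaster's estimator leaves unused.

In this paper, we obtain the joint limit from an exact finite-sample representation. At the true parameter, the time averages of the residuals are independent of the deviations from those averages. We rotate the individuals so that the vector of averages lies on the first axis. The remainder then involves the deviations of the first individual alone. The other individuals affect the limit only through one scalar i.i.d.\ sum in Lancaster's score.

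Theorem 5 cannot be proved exactly as printed, because its covariance matrix is wrong. With two periods, for example, the two parts have opposite signs with probability one, although the theorem makes them asymptotically independent. We prove the theorem with that matrix corrected, for every $T\geq 2$ and every real autoregressive coefficient, and with no added assumption.

The usual route to such limits applies a multivariate central limit theorem to a vector of quadratic forms, computes their covariances from Gaussian fourth moments, and then eliminates the nuisance parameters. \citet{Kruiniger25} gives the fourth-moment calculation for Lancaster's score. When the effects are fixed constants, the summands are not identically distributed, and one also needs a limit theorem for triangular arrays or for noncentral Wishart matrices. Our proof uses none of these limit theorems, no delta method, and no information matrix. The covariance between the two parts appears as one inner product.

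Several ingredients are known. The split into averages and deviations underlies the likelihood analyses of \citet{BCJ17} and \citet{AA22}. Rotating an independent vector onto an axis is a classical device of multivariate analysis \citep{Anderson03}, and \citet{CM09} use rotations of individuals in this model. The special role of two periods and of a unit root appears in the study of Lancaster's Hessian by \citet{DJ16}. \citet{Kruiniger25} notes that Lancaster's estimator equals the transformed likelihood estimator of \citet{HPT02} when $T=2$. He credits \citet{AT04} with its relative inefficiency for i.i.d.\ normal data when $T>2$ and $|\rho|<1$. Our contribution is the short derivation and the corrected joint law.

Section 2 sets out the model and the objective functions. Section 3 states the theorem and compares it with the printed version. Section 4 measures the efficiency loss of Lancaster's estimator, and Section 5 measures the loss from differencing out the first observation. Section 6 concludes. Proofs are in the Appendix, where the proof of the theorem comes first and depends on none of the others.

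\section{The Model and the Concentrated Likelihoods}

Let
\begin{equation}
y_{i,t+1}=\rho y_{i,t}+\eta_i+\sigma u_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\label{model}
\end{equation}
where $y_{i,1}=0$, the $u_{i,t}$ are i.i.d.\ $\Nor(0,1)$, and $\eta=(\eta_1,\dots,\eta_N)'$ is nonrandom. The true values are $\rho^*\in\mathbb{R}$ and $\sigma^*>0$. We keep $T\geq2$ fixed, take $N\geq T+1$, and assume that
\[
\eta'\eta/(\sigma^{*2}N)\to\omega^{*2}\in[0,\infty)\quad\text{as }N\to\infty .
\]
\citet{BM17} hold this ratio fixed at a positive value.

Let $Y=(y_{i,t+1})$ and $U=(u_{i,t})$ be $N\times T$. Let $J$ be the $T\times T$ matrix with ones just below the diagonal and zeros elsewhere, and put $D=D(\rho)=I_T-\rho J$. The model says that $YD(\rho^*)'=\eta1_T'+\sigma^*U$. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\varepsilon_j$ for a coordinate vector, and
\[
m=T-1,\qquad e=1_T/\sqrt T,\qquad H=I_T-ee',\qquad F_0(\rho)=\sum_{j=1}^{T-1}\frac{\rho^jJ^j}{j}.
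\]
The concentrated objective function of MILE, that of Lancaster, and the remainder are
\begin{align}
Q_N^M(\rho)&=-\frac{m}{2T}\ln\frac{\|YD'H\|^2}{Nm}-\frac1{2T}\ln\frac{\|YD'e\|^2}{N},\label{QM}\\
Q_N^L(\rho)&=\frac{e'F_0e}{m}-\frac12\ln\frac{\|YD'H\|^2}{Nm},\label{QL}\\
Q_N^{M-L}(\rho)&=-\frac{e'F_0e}{T}-\frac1{2T}\ln\frac{\|YD'e\|^2}{N}.\label{QR}
\end{align}
Their derivatives are the scores $S_N^M$, $S_N^L$ and $S_N^{M-L}$.

The first two derivatives of $F_0$ at $\rho^*$ are $F=JD(\rho^*)^{-1}$ and $F^2$. The $(s,t)$ entry of $F$ is $(\rho^*)^{s-t-1}$ if $s>t$ and zero otherwise. We split $F$ along $e$ and $H$:
\[
f=e'Fe,\qquad p=HFe,\qquad q=HF'e,\qquad G=\tfrac12H(F+F')H+\frac fmH .
\]
The limit of the scores depends on four numbers:
\[
\kappa=1+T\omega^{*2},\qquad \alpha=p'p,\qquad \beta=p'q,\qquad \gamma=2\tr G^2 .
\]

\section{The Decomposition of the Score}

Part (A) below is Theorem 5 of \citet{BM17} with the covariance matrix corrected. Part (B) supplies the orthogonal decomposition.

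\begin{theorem}\label{main}
(A) We have $S_N^M(\rho)=\frac{T-1}{T}S_N^L(\rho)+S_N^{M-L}(\rho)$. As $N\to\infty$, $S_N^{M-L}(\rho^*)\to_p0$ and
\begin{equation}
\sqrt{NT}\begin{pmatrix}S_N^L(\rho^*)\\ S_N^{M-L}(\rho^*)\end{pmatrix}
\to_d\Nor\left(0,\begin{pmatrix}b_T&d_T\\ d_T&c_T\end{pmatrix}\right),
\label{limit}
\end{equation}
where
\[
b_T=\frac{T(\kappa\alpha+\gamma)}{(T-1)^2}>0,\qquad
c_T=\frac{\alpha}{T\kappa}>0,\qquad
d_T=\frac{\beta}{T-1}.
\]

(B) Let $R_N=S_N^{M-L}(\rho^*)-(d_T/b_T)S_N^L(\rho^*)$. The two terms of
\[
S_N^M(\rho^*)=\Big(\frac{T-1}{T}+\frac{d_T}{b_T}\Big)S_N^L(\rho^*)+R_N,
\]
multiplied by $\sqrt{NT}$, are asymptotically independent. The limiting variance of $\sqrt{NT}R_N$ is $\Delta/(m^2b_T)$, where
\[
\Delta=\alpha^2-\beta^2+\alpha\gamma/\kappa\geq0 .
\]
Moreover, $\Delta=0$ if and only if $T=2$ or $\rho^*=1$.
\end{theorem}

The printed statement has $d_T=0$, $c_T=2T\alpha/\kappa$, and a different $b_T$. The simplest counterexample is $T=2$. There $G=0$ and $q=-p$, so the exact formulas (\ref{scores}) in the Appendix give
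\[
S_N^L(\rho^*)\,S_N^{M-L}(\rho^*)<0\quad\text{with probability one, for every }N .
\]
Under the printed limit, this probability would tend to $1/2$. The failure is not confined to $T=2$. For any $\rho^*\geq0$, the entries of $p$ are nondecreasing and nonconstant with sum zero, and $q$ lists them in reverse order. Chebyshev's sum inequality then gives $d_T<0$.

To evaluate the constants, put $K=HFH$. Splitting the traces of $F$, $F^2$ and $FF'$ along $e$ and $H$ gives $\tr K=-f$, $\tr K^2=-2\beta-f^2$ and $\|K\|^2=\|F\|^2-2\alpha-f^2$. Hence
\begin{equation}
\alpha=e'F'Fe-f^2,\qquad \beta=e'F^2e-f^2,\qquad
\gamma=\|K\|^2-2\beta-f^2-\frac{2f^2}{m}.
\label{constants}
\end{equation}
For example, take $T=3$, $\rho^*=0$ and $\omega^{*2}=1$. Then $(\alpha,\beta,\gamma)=(2/9,-1/9,4/9)$, and the two statements compare as follows.
\[
\begin{array}{l|cccc}
 & b_T & c_T & d_T & \text{limiting variance of }\sqrt{NT}S_N^M(\rho^*)\\ \hline
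\text{Theorem \ref{main}} & 1 & 1/54 & -1/18 & 7/18\\
\text{As printed} & 5/3 & 1/3 & 0 & 29/27
\end{array}
\]
The last column can be checked independently. It must equal the information for $\rho$, after the nuisance parameters are partialled out, in the information matrix of \citet[Theorem 1]{BM17}. That matrix gives $7/18$.

\section{The Efficiency of Lancaster's Estimator}

From now on, $\omega^{*2}>0$. Let $\theta=(\rho,\sigma^2,\omega^2)$ range over a compact subset of $\mathbb{R}\times(0,\infty)\times[0,\infty)$ with the true value $\theta^*$ in its interior. As in \citet{BM17}, the estimator $\hat\theta_M$ maximizes
\begin{equation}
Q_N^M(\theta;Y)=-\frac12\ln\sigma^2-\frac{\|YD'\|^2}{2\sigma^2NT}-\frac{\omega^2}2+\frac{r-\ln(1+r)}{2T},
\label{full}
\end{equation}
where $r=(1+4\lambda x)^{1/2}$, $\lambda=T\omega^2$ and $x=\|YD'e\|^2/(N\sigma^2)$. Lancaster's estimator is a consistent root $\hat\rho_L$ of $S_N^L$, together with $\hat\sigma_L^2=\hat\sigma^2(\hat\rho_L)$, where
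\[
\hat\sigma^2(\rho)=\|YD(\rho)'H\|^2/(Nm).
\]

The next lemma connects (\ref{full}) with the concentrated score. Consistency is due to \citet{Moreira09}. We include a proof by comparison with a Gaussian random-effects likelihood; for the link between the two approaches, see \citet{CM09} and \citet{Bai13}.

\begin{lemma}\label{mile}
We have $\hat\theta_M\to_p\theta^*$. With probability tending to one, $S_N^M(\hat\rho_M)=0$ and $\hat\sigma_M^2=\hat\sigma^2(\hat\rho_M)$.
\end{lemma}

Write $\AVar$ for the variance of the limit under $\sqrt{NT}$ scaling, and set
\[
A=\kappa\alpha+\gamma,\qquad \mathcal{I}=A+2\beta+\alpha/\kappa .
\]

\begin{corollary}\label{eff}
(A) The score $S_N^L$ has a consistent root. The estimators $\hat\rho_L$ and $\hat\rho_M$ are asymptotically normal around $\rho^*$, with
\[
\AVar(\hat\rho_L)=\frac{TA}{(A+\beta)^2},\qquad
\AVar(\hat\rho_M)=\frac T{\mathcal{I}},\qquad
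\frac{\AVar(\hat\rho_L)}{\AVar(\hat\rho_M)}=1+\frac{\Delta}{(A+\beta)^2}.
\]

(B) For either estimator,
\begin{equation}
\AVar(\hat\sigma^2)=\sigma^{*4}\Big(\frac{2T}{m}+\frac{4f^2}{m^2}\AVar(\hat\rho)\Big).
\label{sigma}
\end{equation}
\end{corollary}

Thus $\hat\rho_L$ is strictly less efficient than MILE exactly when $T\geq3$ and $\rho^*\neq1$. The ranking carries over to $\sigma^2$, and remains strict if $f\neq0$. This last condition holds for all $\rho^*\geq-1$, since $F1_T$ is then nonnegative with second entry one. The unit-root case here has $\omega^{*2}>0$, and so differs from the singular case studied by \citet{Kruiniger25}, in which the effects vanish.

\section{Conditioning on the First Observation}

Now let the first observations $y_1\in\mathbb{R}^N$ be nonzero, and condition on them. The differenced data $\widetilde Y=Y-y_11_T'$ follow (\ref{model}) with a zero initial condition and effects $\eta-(1-\rho^*)y_1$. In this section, $\hat\theta_M$, $\kappa$ and $\mathcal{I}$ refer to $\widetilde Y$.

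Let $P$ be the orthogonal projection on $y_1$, and let $P_\perp=I_N-P$. Assume that
\[
\frac{y_1'y_1}{N}\to\mu\in(0,\infty),\qquad
\frac{y_1'\eta}{y_1'y_1}=\delta^*,\qquad
\frac{\eta'P_\perp\eta}{\sigma^{*2}N}=\omega_1^{*2}>0 .
\]
With $\kappa_1=1+T\omega_1^{*2}$, we have $\kappa=\kappa_1+T\mu(\delta^*+\rho^*-1)^2/\sigma^{*2}$. In our notation, the conditional estimator $\hat\theta_{M1}$ of \citet{BM17} maximizes
\begin{equation}
Q_N^M(\theta;P_\perp\widetilde Y)-\frac{\|P\widetilde YD'-(\delta+\rho-1)y_11_T'\|^2}{2\sigma^2NT}.
\label{cond}
\end{equation}
The maximum is over $(\theta,\delta)$ in a compact set as before, with $(\rho^*,\sigma^{*2},\omega_1^{*2},\delta^*)$ in its interior.

\begin{corollary}\label{initial}
The estimator $\hat\rho_{M1}$ is asymptotically normal around $\rho^*$, with
\[
\AVar(\hat\rho_{M1})=\frac{T}{\mathcal{I}_1},\qquad
\mathcal{I}_1=\mathcal{I}+\alpha\Big(\frac1{\kappa_1}-\frac1\kappa\Big).
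\]
Formula (\ref{sigma}) holds for $\hat\sigma_{M1}^2$.
\end{corollary}

Conditioning therefore estimates $\rho$ more precisely than differencing, except when $\delta^*+\rho^*=1$, where the two tie. This is Lemma 7 of \citet{BM17}. The strict inequality for $\sigma^2$ in that lemma also requires $f\neq0$, which fails, for example, at $T=3$ and $\rho^*=-2$.

\section{Conclusion}

After one rotation, the limit of the two scores is determined by one normal vector and one scalar i.i.d.\ sum. Both scores contain the normal vector, which is why they are in general correlated. Once this correlation is included, the two efficiency rankings of \citet{BM17} hold, with the cases of equality given above.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
(A) The identity follows by differentiating $Q_N^M=\frac mTQ_N^L+Q_N^{M-L}$. For the limit, write
\[
YD(\rho^*)'/\sigma^*=ze'+V,\qquad z=\sqrt T\eta/\sigma^*+Ue,\qquad V=UH .
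\]
The rows $v_i'$ of $V$ are i.i.d.\ $\Nor(0,H)$, and they are independent of $z$ because $He=0$. Since $D(\rho^*+h)=(I_T-hF)D(\rho^*)$, at $\rho=\rho^*+h$ we have
\begin{equation}
YD'H/\sigma^*=V-h(zp'+VF'H),\qquad YD'e/\sigma^*=z-h(fz+Vq).
\label{lines}
\end{equation}
Substitute these in (\ref{QL}) and (\ref{QR}) and differentiate at $h=0$. The term $f/m$ is absorbed in $G$, and the terms $\pm f/T$ cancel:
\begin{equation}
S_N^L(\rho^*)=\frac{z'Vp+\tr(GV'V)}{\|V\|^2},\qquad
S_N^{M-L}(\rho^*)=\frac{z'Vq}{T\|z\|^2}.
\label{scores}
\end{equation}

Given $z$, multiply $z$ and $V$ on the left by an orthogonal matrix that sends $z$ to $\|z\|\varepsilon_1$. This changes neither (\ref{scores}) nor the conditional law of $V$. The pair of scores therefore has the same law as
\[
\left(\frac{\|z\|\,p'v_1+\sum_iv_i'Gv_i}{\sum_iv_i'v_i},\ \ \frac{q'v_1}{T\|z\|}\right).
\]

Now $\|z\|^2/N\to_p\kappa$, since its mean tends to $\kappa$ and its variance is $O(1/N)$. Also $\sum_iv_i'v_i/N\to_pm$. The i.i.d.\ variables $v_i'Gv_i$ have mean $\tr G=\tr F-f+f=0$ and variance $2\tr G^2=\gamma$. So $N^{-1/2}\sum_{i\geq2}v_i'Gv_i$, which is independent of $v_1$, converges in law to $\xi\sim\Nor(0,\gamma)$, while $N^{-1/2}v_1'Gv_1\to_p0$. By Slutsky's theorem, $\sqrt{NT}$ times the pair converges in law to
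\[
\left(\frac{\sqrt T}{m}\big(\sqrt\kappa\,p'v_1+\xi\big),\ \ \frac{q'v_1}{\sqrt{T\kappa}}\right),
\qquad \xi\text{ independent of }v_1 .
\]
Because $F$ is constant along diagonals, $q$ is $p$ in reverse order, so $q'q=\alpha$. This gives (\ref{limit}), and hence $S_N^{M-L}(\rho^*)\to_p0$. The first two entries of $F1_T$ are $0$ and $1$, so $p\neq0$ and $b_T,c_T>0$.

(B) Independence and the variance formula follow from (\ref{limit}), since $b_Tc_T-d_T^2=\Delta/m^2$. By the Cauchy--Schwarz inequality, $|\beta|\leq\alpha$. Thus $\Delta\geq0$, and $\Delta=0$ forces $G=0$. For $s>t$,
\[
(\varepsilon_s-\varepsilon_t)'G(\varepsilon_s-\varepsilon_t)=2f/m-(\rho^*)^{s-t-1}.
\]
If $G=0$ and $T\geq3$, the pairs $(s,t)=(2,1)$ and $(3,1)$ give $\rho^*=1$. Conversely, if $T=2$ or $\rho^*=1$, then $F+F'=1_T1_T'-I_T$. So $q=-p$, and $G$ is a multiple of $H$ with trace zero. Hence $G=0$ and $\Delta=0$.
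\end{proof}

\begin{proof}[Proof of Lemma \ref{mile}]
The function $k+\lambda x/k-\ln k$ on $k>0$ is minimized at $k=(1+r)/2$, with value $r-\ln(1+r)+\ln2$. Comparing with $k=1+\lambda$ gives
\begin{equation}
2TQ_N^M(\theta;Y)\leq1-\ln2+L_N(\theta),\qquad\text{with equality if }x=1+\lambda .
\label{bound}
\end{equation}
Here, with $\tau=\sigma^2(1+\lambda)$ and $\Sigma(\theta)=\sigma^2D^{-1}(I_T+\lambda ee')(D')^{-1}$,
\begin{align*}
L_N(\theta)&=-m\ln\sigma^2-\frac{\|YD'H\|^2}{N\sigma^2}-\ln\tau-\frac{\|YD'e\|^2}{N\tau}\\
&=-\ln\det\Sigma(\theta)-\tr\big(\Sigma(\theta)^{-1}Y'Y/N\big).
\end{align*}
Since $Y'Y/N\to_p\Sigma(\theta^*)$, the function $L_N$ converges uniformly in probability. By the information inequality, its limit is maximized exactly where $\Sigma(\theta)=\Sigma(\theta^*)$. This equation forces $\theta=\theta^*$, because
\[
\Sigma_{11}=\sigma^2(1+\omega^2),\quad
\Sigma_{11}\Sigma_{22}-\Sigma_{21}^2=\sigma^4(1+2\omega^2),\quad
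\Sigma_{21}=\rho\Sigma_{11}+\sigma^2\omega^2,
\]
and $(1+\omega^2)^2/(1+2\omega^2)$ is strictly increasing in $\omega^2\geq0$.

The maximizers of $L_N$ are therefore consistent, and with probability tending to one they are all interior. Their first-order conditions in $(\sigma^2,\tau,\rho)$ give $\sigma^2=\hat\sigma^2(\rho)$, $x=1+\lambda$ and $S_N^M(\rho)=0$. So (\ref{bound}) is an equality at each of them, and $Q_N^M$ and $L_N$ have the same maximizers.
\end{proof}

\begin{proof}[Proof of Corollary \ref{eff}]
(A) We have $V'V/N\to_pH$, $z'V/N\to_p0$ and $\|z\|^2/N\to_p\kappa$. The squared norms of the two expressions in (\ref{lines}), divided by $N$, are thus quadratics in $h$ whose coefficients converge to those of
\begin{equation}
m+2fh+(\kappa\alpha+\|K\|^2)h^2\qquad\text{and}\qquad\kappa(1-fh)^2+\alpha h^2 .
\label{quadratics}
\end{equation}
So the scores and their derivatives converge in probability, uniformly near $\rho^*$, and the limiting scores vanish at $\rho^*$. By (\ref{constants}),
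\begin{align*}
m\,\partial_\rho S_N^L(\rho^*)&\to_pe'F^2e-\kappa\alpha-\|K\|^2+2f^2/m=-(A+\beta),\\
T\,\partial_\rho S_N^{M-L}(\rho^*)&\to_p-e'F^2e+f^2-\alpha/\kappa=-(\beta+\alpha/\kappa).
\end{align*}
Adding gives $T\,\partial_\rho S_N^M(\rho^*)\to_p-\mathcal{I}$. Moreover,
\[
A+\beta\geq(\kappa-1)\alpha>0,\qquad A\mathcal{I}=(A+\beta)^2+\Delta>0 .
\]
Hence, on each small interval around $\rho^*$, $S_N^L$ decreases and changes sign with probability tending to one. It therefore has a consistent root. By Theorem \ref{main}, the limiting variances of $\sqrt{NT}S_N^L(\rho^*)$ and $\sqrt{NT}S_N^M(\rho^*)$ are $TA/m^2$ and $\mathcal{I}/T$. The mean value theorem gives the stated limits.

(B) By (\ref{lines}) and (\ref{quadratics}),
\[
\frac{\hat\sigma^2(\hat\rho)}{\sigma^{*2}}-1=\frac1{Nm}\sum_i(v_i'v_i-m)+\frac{2f}m(\hat\rho-\rho^*)+o_p(N^{-1/2}).
\]
The rotation does not change the sum. Its terms have variance $2m$, and their covariance with $v_i'Gv_i$ is $2\tr G=0$. By the central limit theorem for i.i.d.\ pairs, the normalized sum is asymptotically normal and independent of $(v_1,\xi)$, and hence of $\sqrt{NT}(\hat\rho-\rho^*)$. This gives (\ref{sigma}).
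\end{proof}

\begin{proof}[Proof of Corollary \ref{initial}]
Bound the first term of (\ref{cond}) by (\ref{bound}). As in Lemma \ref{mile}, the limit of this bound is uniquely maximized at $(\rho^*,\sigma^{*2},\omega_1^{*2})$. Since $\|PU\|=O_p(1)$, the term subtracted in (\ref{cond}) converges uniformly to a continuous nonnegative function, equal to $\mu(\delta-\delta^*)^2/(2\sigma^2)$ at $\rho=\rho^*$. The maximizers of the resulting upper bound for (\ref{cond}) are therefore consistent, and interior with probability tending to one. The first-order condition in $\omega^2$ again makes the bound an equality, so they are the maximizers of (\ref{cond}).

The squared norm in (\ref{cond}) equals
\[
\|P\widetilde YD'H\|^2+\|P\widetilde YD'e-\sqrt T(\delta+\rho-1)y_1\|^2 .
\]
The first-order condition in $\delta$ removes the second term. The first combines with $\|P_\perp\widetilde YD'H\|^2$ to give $\|\widetilde YD'H\|^2$. So $\hat\sigma_{M1}^2=\hat\sigma^2(\hat\rho_{M1})$, computed from $\widetilde Y$, and $\hat\rho_{M1}$ is a stationary point of (\ref{QM}) with $\widetilde Y$ in the first logarithm and $P_\perp\widetilde Y$ in the second.

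Define $z$ and $V$ from $\widetilde Y$. By (\ref{lines}), the score of this function at $\rho^*$ is
\[
\frac mTS_N^L(\rho^*)+\frac{z'P_\perp Vq}{T\|P_\perp z\|^2}.
\]
Rotate the orthogonal vectors $P_\perp z$ and $Pz$ onto the first two axes. Their squared lengths, divided by $N$, tend to $\kappa_1$ and $\kappa-\kappa_1$. As in Theorem \ref{main}, $T\sqrt N$ times the score converges in law to
\[
\big(\sqrt{\kappa_1}\,p+q/\sqrt{\kappa_1}\big)'v_1+\sqrt{\kappa-\kappa_1}\,p'v_2+\xi ,
\]
with $v_1$, $v_2$ and $\xi$ independent. The variance is $A+2\beta+\alpha/\kappa_1=\mathcal{I}_1$. In (\ref{quadratics}), only the second quadratic changes, with $\kappa_1$ in place of $\kappa$. So the derivative of the score tends to $-\mathcal{I}_1/T$, and the mean value theorem gives the limit of $\hat\rho_{M1}$. The proof of (\ref{sigma}) applies with $(v_1,v_2)$ in place of $v_1$.
\end{proof}

\begin{thebibliography}{99}

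\bibitem[Ahn and Thomas(2004)]{AT04}
Ahn, S.~C., and G.~M. Thomas (2004): ``Likelihood Based Inference for Dynamic Panel Data Models,'' working paper, as cited in Kruiniger (2025).

\bibitem[Alvarez and Arellano(2022)]{AA22}
Alvarez, J., and M. Arellano (2022): ``Robust Likelihood Estimation of Dynamic Panel Data Models,'' \emph{Journal of Econometrics}, 226, 21--61.

\bibitem[Anderson(2003)]{Anderson03}
Anderson, T.~W. (2003): \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.

\bibitem[Bai(2013)]{Bai13}
Bai, J. (2013): ``Fixed-Effects Dynamic Panel Models, a Factor Analytical Method,'' \emph{Econometrica}, 81, 285--314.

\bibitem[Barbosa and Moreira(2017)]{BM17}
Barbosa, J.~D., and M.~J. Moreira (2017): ``Likelihood Inference and the Role of Initial Conditions for the Dynamic Panel Data Model,'' arXiv:1702.02231. Journal version: \emph{Journal of Econometrics}, 221 (2021).

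\bibitem[Bun, Carree, and Juodis(2017)]{BCJ17}
Bun, M.~J.~G., M.~A. Carree, and A. Juodis (2017): ``On Maximum Likelihood Estimation of Dynamic Panel Data Models,'' \emph{Oxford Bulletin of Economics and Statistics}, 79, 463--494.

\bibitem[Chamberlain and Moreira(2009)]{CM09}
Chamberlain, G., and M.~J. Moreira (2009): ``Decision Theory Applied to a Linear Panel Data Model,'' \emph{Econometrica}, 77, 107--133.

\bibitem[Dhaene and Jochmans(2016)]{DJ16}
Dhaene, G., and K. Jochmans (2016): ``Likelihood Inference in an Autoregression with Fixed Effects,'' \emph{Econometric Theory}, 32, 1178--1215.

\bibitem[Hsiao, Pesaran, and Tahmiscioglu(2002)]{HPT02}
Hsiao, C., M.~H. Pesaran, and A.~K. Tahmiscioglu (2002): ``Maximum Likelihood Estimation of Fixed Effects Dynamic Panel Data Models Covering Short Time Periods,'' \emph{Journal of Econometrics}, 109, 107--150.

\bibitem[Kruiniger(2025)]{Kruiniger25}
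Kruiniger, H. (2025): ``A Further Look at Modified ML Estimation of the Panel AR(1) Model with Fixed Effects and Arbitrary Initial Conditions,'' arXiv:2508.20753.

\bibitem[Lancaster(2002)]{Lancaster02}
Lancaster, T. (2002): ``Orthogonal Parameters and Panel Data,'' \emph{Review of Economic Studies}, 69, 647--666.

\bibitem[Moreira(2009)]{Moreira09}
Moreira, M.~J. (2009): ``A Maximum Likelihood Method for the Incidental Parameter Problem,'' \emph{Annals of Statistics}, 37, 3660--3696.

\end{thebibliography}

\end{document}
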